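# Minimax estimation of function derivatives from a heteroscedastic multichannel convolution model with shuffled channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ noisy convolutions of an unknown periodic function $f$ with ordinary smooth kernels of different widths. The list of kernels is known, but we are not told which kernel produced which record. For kernels ordered by sharpness, we determine the minimax mean integrated squared error (MISE) for $f^{(d)}$ over Besov balls $\mathbf B^s_{p,r}$, $p\ge2$. The result holds up to constant factors for every number of channels, noise level and list of widths. An adaptive estimator based on sorted projections of the records attains the rate. The loss of the labels can create a plateau: over a polynomial range of values of $n$, additional channels do not improve the rate. On the plateau we find the exact asymptotic constant of the minimax MISE. It is given by the Ingster–Donoho–Jin boundary of sparse signal detection.

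**AMS subject classifications:** Primary 62G05, 62G20; secondary 62C20.

**Keywords:** deconvolution, multichannel observations, unknown permutation, derivative estimation, minimax, exact constant.

## 1. Introduction

### 1.1. Problem statement

Let $Y_1,\dots,Y_n$ be observed processes satisfying

$$dY_v(t)=(f\star g_{\pi(v)})(t)\,dt+\epsilon\,dW_v(t),\qquad t\in[0,1].\tag{1}$$

The functions $f,g_1,\dots,g_n$ are real, 1-periodic and square integrable, and the $W_v$ are independent standard Brownian motions. The kernels $g_v$ and the noise level $\epsilon$ are known. The function $f$ and the **permutation** $\pi$ of $\{1,\dots,n\}$ are unknown. For an integer $d\ge0$ and a class $\mathcal S$ of functions, we study

$$\mathcal R(\mathcal S)=\inf_{\hat h}\ \sup_{f\in\mathcal S}\ \max_\pi\ \mathbb E\|\hat h-f^{(d)}\|^2 .$$

Throughout, $\|\cdot\|$ is the $\mathbb L^2$ or Euclidean norm, and $\mathcal F(h)(\ell)=\int_0^1h(t)e^{-2i\pi\ell t}dt$.

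With a known permutation, (1) is the model of Navarro, Chesneau, Fadili and Sassi [16]. Their estimator weights each record according to the width of its kernel, so it needs the labels. We ask what these labels are worth. The question is an idealized form of the one faced in lucky imaging [8, 12], where a few frames in a long series are sharp and have to be recognized from the data.

### 1.2. Overview of previous work

Minimax rates for labelled multichannel deconvolution were obtained in [16, 17]. Later extensions allow long-range dependence [4], kernels observed with noise [2] and random designs [3]. In all of these, each record comes with its own kernel or a measurement of it.

The closest unlabelled problem concerns $n$ Gaussian vectors in $\mathbb R^N$, of which $k$ have a nonzero mean. Collier and Dalalyan [6] estimate the sum of the means, extending the case $N=1$ solved in [5]. If the nonzero means are equal, their upper bound gives the common mean with squared error $N/k+\min(1,nN/k^2)$, up to logarithms. Weinberger and Bresler [18] obtain rates, also up to logarithms, for unbalanced two-component mixtures with bounded means. The sharp boundary for detecting rare nonzero means is due to Ingster [11] and Donoho and Jin [7]. Related testing problems at high confidence levels appear in [13, 15].

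### 1.3. Contributions and relation to prior work

To our knowledge, the minimax risk in (1) has not been studied before. Theorems 4.1 and 4.2 determine it without logarithmic gaps, for arbitrary widths. Theorem 4.3 gives its exact constant on the plateau.

The results just cited do not cover (1). Here all $n$ means can be distinct and nonzero. They need not be proportional to one another, and they can be much larger than the noise. Two arguments overcome this. A superadditivity property of sorted sums reduces the comparison of any two signals to the comparison of one signal with zero. For the exact constant, a translation argument for Gaussian mixtures controls the radius of a confidence set.

Several tools are borrowed. Adaptation uses the Goldenshluger–Lepski rule [9]. The likelihood bound for non-identically distributed data follows Zhang [19]. The expansion in Lemma 7.2 is a simple relative of those of Han and Niles-Weed [10], and its combination with truncation follows the practice of sparse detection [11]. The passage from finite subsets to an enclosing ball is a dimension-free Helly argument, as in [1].

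### 1.4. Paper organization

Section 2 defines the function classes. Section 3 gives the assumptions and the estimator, and Section 4 the main results. Section 5 works out an example, and Section 6 lists open questions. All proofs are in Section 7.

## 2. Wavelets and smoothness balls

### 2.1. Periodized Meyer wavelets

Let $\psi_{j,i}$, $j\ge0$, $0\le i<2^j$, be the real periodized Meyer wavelets [14]. With the constant function, they form an orthonormal basis. The spectrum of $\psi_{j,i}$ lies in $\{2^j/3\le|\ell|\le2^{j+2}/3\}$. We write $\Pi_N$ for the orthogonal projection onto trigonometric polynomials of degree at most $N$.

### 2.2. Besov and Sobolev balls

Let $s,M>0$ and $1\le p,r\le\infty$. A function $h$ belongs to $\mathbf B^s_{p,r}(M)$ if

$$|\mathcal F(h)(0)|+\Big\|\Big(2^{j(s+1/2-1/p)}\big\|(\langle h,\psi_{j,i}\rangle)_i\big\|_{\ell^p}\Big)_{j\ge0}\Big\|_{\ell^r}\le M .$$

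Set $\mathbf B=\{f:f^{(d)}\in\mathbf B^s_{p,r}(M)\}$. For $p\ge2$, Hölder's inequality gives

$$\|f^{(d)}\|\le CM,\qquad \|f^{(d)}-\Pi_Nf^{(d)}\|\le CMN^{-s},\qquad f\in\mathbf B.\tag{2}$$

For exact constants we also use the Sobolev ball

$$\mathbf W=\Big\{f:\ |\mathcal F(f)(0)|\le M,\ \sum_\ell|2\pi\ell|^{2(s+d)}|\mathcal F(f)(\ell)|^2\le M^2\Big\}.$$

## 3. The sorted-sum estimator

### 3.1. The ordinary smoothness assumption

Write $G_v(\ell)=\mathcal F(g_v)(\ell)$. We assume that these numbers are real and that, for some $\delta,c_g,C_g>0$ and $0<\sigma_1\le\dots\le\sigma_n$,

$$c_g\le(1+\sigma_v^2\ell^2)^{\delta/2}G_v(\ell)\le C_g,\qquad G_1(\ell)\ge\dots\ge G_n(\ell),\qquad\ell\in\mathbb Z.\tag{3}$$

The first condition is the assumption of [16], for positive Fourier coefficients. The second says that the channels are ordered by sharpness.

**Example 3.1.** Both conditions hold for

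$$G_v(\ell)=(1+\sigma_v^2\ell^2)^{-\delta/2}.\tag{4}$$

For $\delta=2$ these are, up to normalization, the Laplace kernels used in [16].

For an integer $N\ge1$, put $u_v=u_v(N)=(1+\sigma_v^2N^2)^{-\delta/2}$ and $\Lambda_k=\log(e+nN/k^2)$. The risk will be expressed through

$$\boxed{\ \Delta_N^2=\min\left\{\frac{nN}{\big(\sum_{v\le n}u_v\big)^2},\ \ \min_{1\le k\le n}\frac{N+k\Lambda_k}{\sum_{v\le k}u_v^2}\right\}\ }\tag{5}$$

The first term is the cost of averaging all the records. The second is the cost of using the $k$ sharpest, with a charge $k\Lambda_k$ for not knowing where they are. From the definition, $\Delta_N$ is nondecreasing and

$$\Delta_N^2\ge N/n,\qquad \Delta_{2N}^2\le2^{2\delta+1}\Delta_N^2.\tag{6}$$

### 3.2. Construction of the estimator

Fix $N$, let $D=2N+1$, and identify the range of $\Pi_N$ with $\mathbb R^D$ through the real trigonometric basis. After projection and division by $\epsilon$, the data are

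$$y_v=G_{\pi(v)}x^*+z_v,\qquad x^*=\Pi_Nf/\epsilon,\qquad z_v\ \text{i.i.d. }\mathcal N(0,I_D),$$

where $G_v$ now denotes a diagonal matrix. For $w,x\in\mathbb R^D$, we write $\langle w,y\rangle=(\langle w,y_v\rangle)_{v\le n}$ and $\langle w,Gx\rangle=(\langle w,G_vx\rangle)_{v\le n}$.

A *weight vector* is a vector $\omega$ with $\omega_1\ge\dots\ge\omega_n\ge0$. For $h\in\mathbb R^n$ with sorted entries $h_{(1)}\ge\dots\ge h_{(n)}$, set

$$T_\omega(h)=\sum_v\omega_vh_{(v)},\qquad F_\omega(h)=\mathbb E\,T_\omega(h+\zeta),\qquad\zeta\sim\mathcal N(0,I_n).$$

If $\|w\|=1$, then $T_\omega(\langle w,y\rangle)$ has mean $F_\omega(\langle w,Gx^*\rangle)$ for every $\pi$.

Let $\omega$ be the deterministic weight vector constructed in Proposition 7.2, and let

$$\mathcal W=\{q/\|q\|:\ q\in\mathbb Z^D,\ 0<\|q\|^2\le4D\}.$$

Define $\hat f_N=\epsilon\hat x_N$, where $\hat x_N$ is a measurable minimizer over $\mathbb R^D$ of

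$$x\mapsto\max_{w\in\mathcal W}\big|T_\omega(\langle w,y\rangle)-F_\omega(\langle w,Gx\rangle)\big|.$$

To select the frequency, fix $\lambda>0$ and put

$$\tau_j=\lambda\epsilon2^{jd}\Delta_{2^j},\qquad A_j=\sup_{i\ge j}\big(\|\hat f^{(d)}_{2^i}-\hat f^{(d)}_{2^j}\|-2\tau_i\big)_+ .$$

The final estimator is $\widehat{f^{(d)}}=\hat f^{(d)}_{2^{\hat\jmath}}$, where $\hat\jmath$ is the smallest minimizer of $A_j+2\tau_j$ over $j\ge0$. It does not depend on $s,p,r$ or $M$.

## 4. Minimaxity results

Set

$$\varphi=\inf_{N\ge1}\big\{\epsilon^2N^{2d}\Delta_N^2+M^2N^{-2s}\big\}.$$

In Theorems 4.1 and 4.2, the constants depend only on $s,d,\delta,c_g,C_g$ and $\lambda$. Both statements hold for all $n,\epsilon,M$ and $\sigma_1,\dots,\sigma_n$.

### 4.1. Minimax upper bound for the MISE

**Theorem 4.1.** *Assume (3), and take $\lambda\ge10^3(2\pi)^d/c_g$. For every permutation and every $f$ with $f^{(d)}\in\mathbb L^2$,*

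$$\mathbb E\|\widehat{f^{(d)}}-f^{(d)}\|^2\le C\inf_{N\ge1}\big\{\epsilon^2N^{2d}\Delta_N^2+\|f^{(d)}-\Pi_Nf^{(d)}\|^2\big\}.$$

*In particular, for $p\ge2$ its maximal risk over $\mathbf B$ is at most $C\varphi$.*

### 4.2. Minimax lower bound for the MISE

**Theorem 4.2.** *Assume (3). For all $p,r\ge1$, we have $\mathcal R(\mathbf B)\ge c\min(\varphi,M^2)$.*

By (2), the zero estimator has risk at most $CM^2$ when $p\ge2$. Hence

$$\mathcal R(\mathbf B)\asymp\min(\varphi,M^2)\qquad\text{for }p\ge2.$$

**Remark 4.1.** With known labels, the same formula holds with $N/\sum_vu_v^2$ in place of $\Delta_N^2$. Least squares on the range of $\Pi_N$ gives the upper bound. The hypercube of Section 7.3 gives the lower bound, because the Kullback–Leibler divergence then equals $\sum_v\|f\star g_v\|^2/(2\epsilon^2)$. Comparing the two formulas gives the value of the labels for any list of widths.

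### 4.3. The exact constant on the plateau

Now fix $s,d,\delta,M$, let $\epsilon\to0$, and let $n$ and the widths depend on $\epsilon$. Put $N=\lceil\epsilon^{-1/(s+d)}\rceil$. We assume (4) and that, for fixed $0<b<b'<a/2$:

- **(H1)** $n=N^{1+a+o(1)}$;
- **(H2)** $\sigma_k\le1/(N\log N)$ for some $k=N^{1+b+o(1)}$;
- **(H3)** $\sum_vu_v(N)^2\le N^{1+b+o(1)}$ and $\sum_vu_v(N)\le N^{1+b'}$.

Thus about $N^{1+b}$ of the $N^{1+a}$ channels transmit the frequency $N$. Define

$$\kappa=\kappa(a,b)=\begin{cases}a-2b,& a/4\le b<a/2,\\ 2(\sqrt a-\sqrt b)^2,&0<b\le a/4.\end{cases}$$

**Theorem 4.3.** *Under (4) and (H1)–(H3),*

$$\mathcal R(\mathbf W)=(1+o(1))\,M^{2d/(s+d)}\big(\kappa\,\epsilon^2\log N\big)^{s/(s+d)}.$$

*If $d=0$ and $p\ge2$, then also $\mathcal R(\mathbf B)=(\kappa+o(1))\,\epsilon^2\log N$.*

**Remark 4.2.** The detection boundary of [7, 11] is $\rho^*(\beta)=\beta-1/2$ on $(1/2,3/4]$ and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ on $[3/4,1)$. We have $\kappa=2a\rho^*(1-b/a)$. So, for $d=0$, the minimax MISE is asymptotic to the squared amplitude needed to detect $k/N$ signals among $n/N$ Gaussian observations with variance $\epsilon^2$. In this case the constant does not depend on $M$, $p$ or $r$.

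## 5. An example

Take (4) with $\sigma_v=(v/n)^{1/\alpha}$, where $0<\alpha<\delta$. Let $p\ge2$ and fix $M$. For $N\le n^{1/\alpha}$, put $k_N=nN^{-\alpha}$. Then $u_v\asymp\min\{1,(k_N/v)^{\delta/\alpha}\}$, so that

$$\sum_vu_v\asymp k_N,\qquad \sum_{v\le k}u_v^2\asymp\min(k,k_N).$$

The inner minimum in (5) is attained, up to constants, at $k\asymp k_N$. This gives

$$\Delta_N^2\asymp\frac{N^{1+\alpha}}n+\log\Big(1+\frac{N^{1+2\alpha}}n\Big).$$

With labels, only the first term is present.

Let $n\asymp\epsilon^{-\gamma/(s+d)}$ with $\gamma\ge\alpha$. The labelled rate is $(\epsilon^2/n)^{2s/(2s+2d+1+\alpha)}$ throughout. Balancing the two terms of $\varphi$ gives the shuffled rate.

| Range | Order of $\mathcal R(\mathbf B)$ | Interpretation |
|---|---|---|
| $\alpha\le\gamma<1+\alpha$ | $(\epsilon^2/n)^{2s/(2s+2d+1+\alpha)}$ | labels are not needed |
| $1+\alpha\le\gamma<1+2\alpha$ | $(\epsilon^2\log(1/\epsilon))^{s/(s+d)}$ | plateau |
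| $\gamma\ge1+2\alpha$ | $(\epsilon^2/n)^{2s/(2s+2d+1+2\alpha)}$ | averaging is optimal |

Inside the plateau, Theorem 4.3 applies with $a=\gamma-1$, $b=\gamma-1-\alpha$ and $k=\lfloor n(N\log N)^{-\alpha}\rfloor$.

For instance, take Laplace kernels with $\sigma_v=v/n$, and let $s=1$, $d=0$, $n\asymp\epsilon^{-\gamma}$. Then

$$\frac{\mathcal R(\mathbf B)}{\epsilon^2\log(1/\epsilon)}\longrightarrow\begin{cases}2(\sqrt{\gamma-1}-\sqrt{\gamma-2})^2,&2<\gamma\le7/3,\\ 3-\gamma,&7/3\le\gamma<3.\end{cases}$$

Over the same range, the labelled risk falls from order $\epsilon^2$ to order $\epsilon^{5/2}$.

For fixed $\epsilon$ and $n\to\infty$, the rate in the last row applies. It is faster than the upper bound $n^{-2s/(2s+2d+1+2\delta)}$ that [16] provides for this list with labels.

## 6. Conclusion and perspectives

For channels ordered by sharpness, the quantity (5) determines the cost of losing the labels. A small group of sharp channels can yield the labelled rate until the squared error in $f$ reaches order $\epsilon^2\log(1/\epsilon)$. The rate then stalls until plain averaging catches up.

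Three questions remain open. Our upper bounds do not cover $p<2$. Kernels that are not ordered by sharpness would need a different separation argument. Finally, our estimators use exponentially many directions, and we do not know which rates are attainable in polynomial time.

## 7. Proofs

The constants $c,C$ may change from line to line. We write $\phi$ for the standard Gaussian density on $\mathbb R^D$, $\bar\Phi$ for the standard normal tail, and $K$ for the Kullback–Leibler divergence.

### 7.1. Preparatory results

Say that $w$ *has the signs of* $x$ if $w(i)x(i)>0$ whenever $w(i)\ne0$. By (3), if $w$ and $z$ have the signs of a common vector, then

$$v\mapsto\langle w,G_vz\rangle\ \text{ is nonincreasing},\qquad \langle w,G_vz\rangle\ge c_gu_v\langle w,z\rangle\ge0.\tag{7}$$

Let $B(x)$ be the coordinate box with opposite corners $0$ and $x$. Define $\bar x=x\wedge x'$ by $B(\bar x)=B(x)\cap B(x')$. The following facts are checked one coordinate at a time. The point $\bar x$ is the projection of $x$ onto $B(x')$. Both $\bar x$ and $x-\bar x$ have the signs of $x$. Finally,

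$$\langle w,G_vx'\rangle\le\langle w,G_v\bar x\rangle\quad\text{if $w$ has the signs of }x-\bar x.\tag{8}$$

The function $T_\omega$ is the maximum of the linear forms obtained by permuting $\omega$. Hence $T_\omega$ and $F_\omega$ are convex, coordinatewise nondecreasing and $\|\omega\|$-Lipschitz. Let $\mathbf 1_m$ be the indicator vector of $\{1,\dots,m\}$, and write $T_m,F_m$ when $\omega=\mathbf 1_m$. With $u=(u_v)_v$, put

$$\Gamma_\omega(t)=F_\omega(tu)-F_\omega(0).$$

**Lemma 7.1 (Superadditivity).** *If $h,h'\in\mathbb R^n$ are nonincreasing and $h\ge0$, then*

$$F_\omega(h'+h)-F_\omega(h')\ge F_\omega(h)-F_\omega(0).$$

*Proof.* Every weight vector is a nonnegative combination of the $\mathbf 1_m$, so we may take $\omega=\mathbf 1_m$. Fix $t\in[0,1]$. Let $S$ and $S'$ index the $m$ largest entries of $th+\zeta$ and of $h'+th+\zeta$ respectively. Almost surely there are no ties.

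For every $k$, we have $|S'\cap[1,k]|\ge|S\cap[1,k]|$. Otherwise there would be $i\le k<j$ with $i\in S\setminus S'$ and $j\in S'\setminus S$, which contradicts $h'_i\ge h'_j$. Summation by parts gives $\sum_{v\in S'}h_v\ge\sum_{v\in S}h_v$.

The expectations of these two sums are the derivatives in $t$ of $F_m(h'+th)$ and $F_m(th)$. Integrate over $[0,1]$. ∎

**Proposition 7.1 (Separation).** *For every weight vector $\omega$ and all $x,x'\in\mathbb R^D$,*

$$\max_{w\in\mathcal W}\big|F_\omega(\langle w,Gx\rangle)-F_\omega(\langle w,Gx'\rangle)\big|\ge\Gamma_\omega\big(c_g\|x-x'\|/4\big).$$

*Proof.* Let $x\ne x'$ and $\bar x=x\wedge x'$. By symmetry, assume $\|x-\bar x\|\ge\|x-x'\|/2$. Rescale $x-\bar x$ to a vector $z$ of norm $2\sqrt D$, and round its coordinates towards zero to obtain $q\in\mathbb Z^D$. Then $\sqrt D\le\|q\|\le2\sqrt D$ and $\langle q,z\rangle\ge\|q\|^2$. So $w=q/\|q\|$ lies in $\mathcal W$, has the signs of $x-\bar x$, and satisfies $\langle w,x-\bar x\rangle\ge\|x-x'\|/4$.

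By (7), the vector $h'=\langle w,G\bar x\rangle$ is nonincreasing. By (7) and (8), coordinatewise,

$$\langle w,Gx'\rangle\le h',\qquad\langle w,Gx\rangle\ge h'+\tfrac14c_g\|x-x'\|\,u .$$

The monotonicity of $F_\omega$ and Lemma 7.1 finish the proof. ∎

**Proposition 7.2 (Choice of the weights).** *There is a weight vector with $\|\omega\|=1$ and $\Gamma_\omega(15\Delta_N)\ge\sqrt N$.*

*Proof.* If the first term attains the minimum in (5), take $\omega=n^{-1/2}\mathbf 1_n$. Otherwise put $h=15\Delta_Nu$, and let $k\ge1$ be the smallest integer such that

$$\sum_{v\le k}h_v^2\ge225(N+k\Lambda_k).$$

*Case $k\le N$.* Take $\omega$ proportional to $(h_1,\dots,h_k,0,\dots,0)$. Then $F_\omega(h)\ge\langle\omega,h\rangle\ge15\sqrt{N+k\Lambda_k}$. Jensen's inequality gives

$$\exp\Big(\frac1{4k}\mathbb E\sum_{v\le k}\zeta_{(v)}^2\Big)\le\frac1k\sum_{v\le n}\mathbb Ee^{\zeta_v^2/4}=\frac{\sqrt2\,n}k .$$

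Since $n/k\le nN/k^2$, the Cauchy–Schwarz inequality yields $F_\omega(0)\le\sqrt{8k\Lambda_k}$. The claim follows.

*Case $k>N$.* With $z=e+nN/t^2$, the derivative of $t\mapsto t\Lambda_t$ is $\log z-2+2e/z$. This is at least $\frac13\log z$, as one checks at $z=3e$, where the difference is smallest. The minimality of $k$ therefore gives $h_k^2\ge75\Lambda_k$.

Let $m=\min(n,\lceil2k^2/N\rceil)\le3k^2/N$. The derivative of $t\mapsto F_m(t\mathbf 1_k)$ is $k$ times the probability that the first entry of $t\mathbf 1_k+\zeta$ is among its $m$ largest. We claim that this probability is at least $1/4$ for $t\ge\sqrt{2\Lambda_k}$.

This is clear if $m=n$. Otherwise $m\ge2k$ and $n\bar\Phi(t)\le k^2/(2N)\le m/4$. By Markov's inequality and independence, with probability at least $1/4$ we have $\zeta_1\ge0$ and at most $m/2$ indices $v>k$ with $\zeta_v\ge t$. On this event, fewer than $m$ entries exceed the first one.

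Consequently,

$$F_m(h)-F_m(0)\ge F_m(h_k\mathbf 1_k)-F_m(0)\ge\tfrac k4(\sqrt{75}-\sqrt2)\ge\sqrt3\,k\ge\sqrt{mN}.$$

Take $\omega=m^{-1/2}\mathbf 1_m$. ∎

**Proposition 7.3 (Concentration inequality).** *The minimizer $\hat x_N$ exists and, for all $t\ge0$,*

$$\mathbb P\Big(\|\hat x_N-x^*\|^2>5\cdot10^5c_g^{-2}\Delta_N^2(1+t/N)\Big)\le e^{-t}.$$

*Proof.* By convexity, $\Gamma_\omega(t)\ge t\sqrt N/(15\Delta_N)$ for $t\ge15\Delta_N$. Proposition 7.1 then shows that the continuous criterion defining $\hat x_N$ tends to infinity with $\|x\|$. So a minimizer exists.

Let $\xi$ be the value of the criterion at $x^*$. Proposition 7.1 gives $\Gamma_\omega(c_g\|\hat x_N-x^*\|/4)\le2\xi$, whence

$$\|\hat x_N-x^*\|\le60c_g^{-1}\Delta_N\max(1,2\xi/\sqrt N).$$

We have $|\mathcal W|\le e^{4D}(\sum_{i\in\mathbb Z}e^{-i^2})^D\le e^{15N}$. Gaussian concentration for the 1-Lipschitz function $T_\omega$ gives

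$$\mathbb P(\xi^2>32N+2t)\le2e^{15N}e^{-16N-t}\le e^{-t}.\qquad∎$$

The lower bounds rest on the next two lemmas.

**Lemma 7.2 (Shuffled products).** *Let $Q$ and $P_v=(1-q_v)P_v^0+q_vP_v^1$, $v\le n$, be probability measures, where $P_v^0,P_v^1$ are probability measures and $q_v\in[0,1]$. Suppose that $q_v=0$ for at least $n/2$ indices, and put $\chi_v^2=\chi^2(P_v^0,Q)$. Then, for uniform $\pi$,*

$$K\Big(\mathbb E_\pi\bigotimes_vP_{\pi(v)},\,Q^{\otimes n}\Big)\le\sum_vq_vK(P_v^1,Q)+\frac2n\Big(\sum_v\chi_v\Big)^2 .$$

*Proof.* First consider the shuffled product of $m$ of the measures $P_v^0$. By the Cauchy–Schwarz inequality, $\int dP_v^0\,dP_{v'}^0/dQ\le1+\chi_v\chi_{v'}$. Its $\chi^2$-divergence from $Q^{\otimes m}$ therefore satisfies

$$1+\chi^2\le\mathbb E_\pi\prod_v(1+\chi_v\chi_{\pi(v)})=\sum_{j=0}^m\binom mj^{-1}e_j^2\le(1+\bar\chi^2)^m .$$

Here $e_j$ is the $j$th elementary symmetric polynomial of the $m$ numbers $\chi_v$, and $\bar\chi$ is their mean. The last step is Maclaurin's inequality $e_j\le\binom mj\bar\chi^j$. Hence $K\le\log(1+\chi^2)\le(\sum_v\chi_v)^2/m$.

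In general, mark each index $v$ independently with probability $q_v$. Condition on the marked indices and on their positions. The conditional law is the product of the marked $P_v^1$ and a shuffled product of $m\ge n/2$ measures $P_v^0$. Additivity and convexity of $K$ give the result. ∎

Let $\mathbb P_f$ be the law of the data when $\pi$ is uniform.

**Lemma 7.3 (Hypercube bound).** *Let $h_1,\dots,h_m$ be orthonormal real trigonometric polynomials with mean zero. For $\varepsilon\in\{\pm1\}^m$, let $f_\varepsilon$ have mean zero and $f_\varepsilon^{(d)}=\varrho m^{-1/2}\sum_i\varepsilon_ih_i$. If $K(\mathbb P_{f_\varepsilon},\mathbb P_0)\le\eta m$ for all $\varepsilon$, then $\mathcal R(\{f_\varepsilon\}_\varepsilon)\ge(1-2\eta)\varrho^2$.*

*Proof.* Take $\varepsilon$ uniform and put $\hat\varepsilon_i=\mathbb E(\varepsilon_i\mid Y)$. Writing $I$ for mutual information, Pinsker's inequality and the independence of the signs give

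$$\tfrac12\sum_i\mathbb E\hat\varepsilon_i^2\le\sum_iI(\varepsilon_i;Y)\le I(\varepsilon;Y)\le\eta m .$$

The Bayes risk equals $\varrho^2m^{-1}\sum_i(1-\mathbb E\hat\varepsilon_i^2)$. ∎

In applying these lemmas, $P_v$ is the law of a record with kernel $g_v$, and $Q$ is the law of pure noise. With $\alpha_v=\|f\star g_v\|/\epsilon$,

$$K(P_v,Q)=\alpha_v^2/2,\qquad\chi^2(P_v,Q)=e^{\alpha_v^2}-1\le\alpha_v^2e^{\alpha_v^2}.$$

### 7.2. Proof of Theorem 4.1

Put

$$E_j=\|\hat f_{2^j}^{(d)}-\Pi_{2^j}f^{(d)}\|,\qquad b_j=\|f^{(d)}-\Pi_{2^j}f^{(d)}\|,\qquad Z=\sup_j(E_j-\tau_j)_+ .$$

Proposition 7.3 gives $\mathbb P\big(E_j^2>\tau_j^2(1+2^{-j}t)/2\big)\le e^{-t}$. Together with (6), this yields

$$\mathbb EZ^2\le\sum_j\mathbb E(E_j^2-\tau_j^2)_+\le\sum_j\tau_j^2e^{-2^j}\le C\tau_0^2 .$$

The sequence $\tau_j$ is nondecreasing and tends to infinity. Hence $A_j\le b_j+2Z$, and $\hat\jmath$ exists almost surely. For every $j$,

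$$\|\widehat{f^{(d)}}-\hat f_{2^j}^{(d)}\|\le A_{\min(j,\hat\jmath)}+2\tau_{\max(j,\hat\jmath)}\le2(A_j+2\tau_j).$$

It follows that $\|\widehat{f^{(d)}}-f^{(d)}\|\le3b_j+5\tau_j+5Z$. Given $N$, take $2^j\in[N,2N)$ and use (6). The last assertion follows from (2). ∎

### 7.3. Proof of Theorem 4.2

We first show that, for $0<\eta\le1/2$,

$$\alpha_v\le\bar\alpha_v:=\eta\Delta_Nu_v\ \text{ for all }v\quad\Longrightarrow\quad K(\mathbb P_f,\mathbb P_0)\le C\eta^2N.\tag{9}$$

The sequence $\bar\alpha_v$ is nonincreasing, and (5) gives

$$\sum_v\bar\alpha_v\le\eta\sqrt{nN},\qquad\sum_{v\le k}\bar\alpha_v^2\le\eta^2(N+k\Lambda_k)\quad(1\le k\le n).$$

Let $k_0$ be the largest $k\le n$ with $k\Lambda_k\le N$, or $0$ if there is none. Then $\sum_{v\le k_0}\bar\alpha_v^2\le2\eta^2N$. If $k_0\ge n/2$, convexity gives $K\le\frac12\sum_v\bar\alpha_v^2\le2\eta^2N$.

Otherwise apply Lemma 7.2 with $q_v=1$ and $P_v^0=Q$ for $v\le k_0$, and with $q_v=0$ for $v>k_0$. The first term in the lemma is at most $\eta^2N$. For $v>k_0$ we have $v\bar\alpha_v^2\le2\eta^2v\Lambda_v$, so $\chi_v\le\bar\alpha_ve^{\Lambda_v/4}$. Splitting the sum at $v=\sqrt{nN}$ gives

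$$\sum_v\chi_v\le\eta\sqrt{2nN}\int_0^1\sqrt{\log(e+t^{-2})}\,(e+t^{-2})^{1/4}dt+2\sum_v\bar\alpha_v\le C\eta\sqrt{nN}.$$

This proves (9).

Now let $N=2^j$, and use Lemma 7.3 with the $N$ wavelets of level $j$. The functions $f_\varepsilon$ lie in $\mathbf B$ if $\varrho\le MN^{-s}$. Their spectrum lies in $\{|\ell|\ge N/3\}$, so $\alpha_v\le C\varrho N^{-d}u_v/\epsilon$. For $\varrho=\min(c\epsilon N^d\Delta_N,MN^{-s})$ with $c$ small, (9) gives $K\le N/4$. Therefore

$$\mathcal R(\mathbf B)\ge c\min\{\epsilon^2N^{2d}\Delta_N^2,\ M^2N^{-2s}\}.$$

Take the smallest dyadic $N$ for which the first entry is at least the second. If $N=1$, the bound is $cM^2$. If $N>1$, then $\varphi\le2M^2(N/2)^{-2s}$, and the bound is at least $c\varphi$. ∎

### 7.4. Proof of Theorem 4.3: lower bound

Put $L=\log N$, and fix $\theta\in(0,\kappa)$ and $\eta\in(0,1)$. Let $\varrho_0=\epsilon\sqrt{\theta L}$ and $\nu=(M/\varrho_0)^{1/(s+d)}$.

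For $\mathbf W$, use Lemma 7.3 with the sines and cosines of frequencies $(1-\eta)\nu\le2\pi\ell\le\nu$, and with $\varrho=(1-\eta)^d\nu^d\varrho_0$. Then $\|f_\varepsilon\|\le\varrho_0$, so $f_\varepsilon\in\mathbf W$. For $\mathbf B$ with $d=0$, take $\varrho=\varrho_0$ and use the wavelets of the largest level with $2^{js}\varrho_0\le M$.

In both cases, the dimension $m$ and all the frequencies involved are $N^{1+o(1)}$. Hence, uniformly in $v$ and $\varepsilon$,

$$\alpha_v\le\sqrt{\theta L},\qquad\alpha_v\le N^{o(1)}u_v(N).$$

It suffices to show that $K(\mathbb P_{f_\varepsilon},\mathbb P_0)\le N^{1-c}$. The risk is then at least $(1-o(1))\varrho^2$, and we let $\eta\downarrow0$ and $\theta\uparrow\kappa$.

The function $\Theta(\theta,\xi)=\theta-\frac12(\sqrt\theta-\xi)_+^2$ is strictly increasing in $\theta$. In both cases of the definition of $\kappa$, we have $\Theta(\kappa,\sqrt{2b})=a-2b$. So we can fix $\xi>\sqrt{2b}$ with $\Theta(\theta,\xi)<a-2b$.

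If $\alpha_v\le1$, take $q_v=0$, so that $\chi_v\le2\alpha_v$. By (H3), at most $N^{1+b+o(1)}\le n/2$ indices have $\alpha_v>1$. For each of these, let $Z_v$ be the standard normal noise component in the direction of the mean. Let $P_v^1$ and $P_v^0$ be $P_v$ conditioned on $\{Z_v>\xi\sqrt L\}$ and on its complement. Then $q_v=\bar\Phi(\xi\sqrt L)\le N^{-\xi^2/2}$, and direct Gaussian integration gives

$$K(P_v^1,Q)=\log(1/q_v)+\alpha_v^2/2+\alpha_v\,\mathbb E(Z_v\mid Z_v>\xi\sqrt L)\le CL,$$

$$1+\chi_v^2=(1-q_v)^{-2}e^{\alpha_v^2}\,\bar\Phi(\alpha_v-\xi\sqrt L)\le4N^{\Theta(\theta,\xi)}.$$

Lemma 7.2 now yields

$$K(\mathbb P_{f_\varepsilon},\mathbb P_0)\le N^{1+o(1)}\big(N^{b-\xi^2/2}+N^{2b-a+\Theta(\theta,\xi)}+N^{2b'-a}\big).$$

The three exponents in the parentheses are negative. ∎

### 7.5. Proof of Theorem 4.3: upper bound

We use the notation of Section 3.2 at the frequency $N$, with $L=\log N$ and $k$ as in (H2). On the class considered, $\|x^*\|\le R:=CM/\epsilon=N^{O(1)}$. We construct a confidence set for $x^*$ and show that it lies in a ball of squared radius $(\kappa+o(1))L$.

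**Step 1. The confidence set.** Put

$$Q_x=\sum_{v\le n}\phi(\cdot-G_vx),\qquad H(x,x')=\big\|\sqrt{Q_x}-\sqrt{Q_{x'}}\big\|,\qquad\iota=\frac1{n(2R+N)}.$$

Let $\tilde x$ maximize $\prod_vQ_x(y_v)$ over an $\iota$-net of $\{\|x\|\le R\}$ with at most $e^{CNL}$ points. Let $\mathcal C$ be the compact set of all $x$ such that $\|x\|\le R$, $H(x,\tilde x)\le L\sqrt N$, and

$$\sup_{\|w\|=1}\big|T_m(\langle w,y\rangle)-F_m(\langle w,Gx\rangle)\big|\le L\sqrt{mN}\qquad\text{for }m\in\{k,n\}.$$

We claim that $\mathbb P(x^*\notin\mathcal C)\le e^{-N}$ for small $\epsilon$. The event $\Omega=\{\max_v\|z_v\|\le N\}$ fails with probability at most $ne^{-cN^2}$. On $\Omega$, comparison with the net point nearest to $x^*$ gives $\prod_v(Q_{\tilde x}/Q_{x^*})(y_v)\ge e^{-1}$. For fixed $x$, the arithmetic–geometric mean inequality gives

$$\mathbb E\prod_v\sqrt{(Q_x/Q_{x^*})(y_v)}\le\Big(\frac1n\int\sqrt{Q_xQ_{x^*}}\Big)^n\le e^{-H^2(x,x^*)/2}.$$

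By Markov's inequality and a union bound, the event $\Omega\cap\{H(\tilde x,x^*)>L\sqrt N\}$ has probability at most $e^{CNL-NL^2/2}$.

For fixed $w$, the deviation of $T_m$ from its mean exceeds $L\sqrt{mN}/2$ with probability at most $2e^{-NL^2/8}$. On $\Omega$, moving $w$ by $\iota$ changes this deviation by at most $1$. A union bound over an $\iota$-net of the sphere completes the proof of the claim.

Steps 2 to 4 are deterministic. Put $n_0=2L\sqrt{nN}$. Any $x,x'\in\mathcal C$ satisfy

$$H(x,x')\le2L\sqrt N,\qquad\|G_v(x-x')\|\le n_0/v,\qquad\|x-x'\|\le C\sqrt L.\tag{10}$$

The second bound holds because the constraint for $m=n$ gives $\|\sum_{v'}G_{v'}(x-x')\|\le n_0$, while $vG_v\le\sum_{v'}G_{v'}$. The third follows from the constraint for $m=k$, Proposition 7.1, and the bound $\Gamma_{\mathbf 1_k}(t)\ge k(tu_k-\sqrt{2\log n})$.

**Step 2. If some $x\in\mathcal C$ has $\|x-G_kx\|>1$, then $\mathcal C$ has diameter $o(1)$.**

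Let $G_*(\ell)=(1+\ell^2/N^2)^{-\delta/2}$, which is at least $c_0:=2^{-\delta/2}$ for $|\ell|\le N$. By (H2), $1-G_k\le CL^{-2}(1-G_*)$ on these frequencies. So the member in question satisfies $\|(G_k-G_*)x\|\ge cL^2$.

Now take any two distinct members $x,x'$ and put $\bar x=x\wedge x'$. By (10), $\|(G_k-G_*)\bar x\|\ge cL^2$. We may assume $\|x-\bar x\|\ge\|x-x'\|/2$.

Let $w_1$ and $w_0$ be the unit vectors along $x-\bar x$ and $(G_k-G_*)\bar x$. Both have the signs of $x$, so $w_1+c_0w_0/4$ has norm between $1$ and $2$. Let $w$ be the unit vector along it. Call $v$ *sharp* if $\sigma_v\le1/N$. By (8),

$$\langle w,G_v(x-x')\rangle\ge c_0\|x-x'\|/8\qquad\text{for sharp }v.$$

For every $v$, the left side is at least $-\|x-x'\|$. Moreover, if $v\le k$ and $v'$ is not sharp, then

$$\langle w,(G_v-G_{v'})x'\rangle\ge\langle w,(G_k-G_*)\bar x\rangle-\|x'-\bar x\|\ge cL^2 .$$

Hence, with probability $1-o(1)$ over $\zeta$, the $k$ largest entries of $\langle w,Gx'\rangle+\zeta$ all have sharp indices. Using these indices to bound $T_k(\langle w,Gx\rangle+\zeta)$ from below, we get

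$$2L\sqrt{kN}\ge F_k(\langle w,Gx\rangle)-F_k(\langle w,Gx'\rangle)\ge k\big(c_0/8-o(1)\big)\|x-x'\|.$$

Since $L\sqrt{N/k}\to0$, the assertion follows.

**Step 3. A point close to all the boxes.** Let $t=\min(2\sqrt\kappa,\sqrt{2a})$. The definition of $\kappa$ gives $t>\sqrt\kappa$ and

$$\beta:=\frac a2-\frac{t^2}4=b-\frac{(t-\sqrt\kappa)^2}2\ge0 .\tag{11}$$

Fix $\theta\in(\kappa,t^2)$ and put $\varrho=\sqrt{\theta L}$. We show that, for small $\epsilon$, every $x\in\mathcal C$ admits a point $\check x$ with

$$\|G_kx-\check x\|\le\varrho,\qquad\operatorname{dist}(\check x,B(x'))\le2\quad\text{for all }x'\in\mathcal C.\tag{12}$$

Write $x_v=G_vx$, $x'_v=G_vx'$ and $x_{n+1}=0$. If $\|x_k\|\le\varrho$, take $\check x=0$. Otherwise choose $\check x$ on a segment $[x_j,x_{j+1}]$, $k\le j\le n$, so that $\|x_k-\check x\|=\varrho$. Then $x_v-\check x$ has the signs of $x$ for $v\le j$, and so does $\check x-x_v$ for $v>j$.

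Suppose first that $j\ge n_0$. Write $\check x=Ux_j$, where $U$ is diagonal with entries in $[0,1]$. The point $Ux'_j$ lies in $B(x')$ and, by (10), within distance $1$ of $\check x$.

Suppose now that $j<n_0$. Put $w=(x_k-\check x)/\varrho$ and

$$A=\{y:\langle w,y-\check x\rangle\ge t\sqrt L\},\qquad\mu=\sum_{v\le j}\phi(\cdot-x_v),\qquad\mu'=\sum_{v<n_0}\phi(\cdot-x'_v).$$

Let $S=\int_A\mu$ and $E=\int_A|\mu-\mu'|$. We first prove that $E$ is polynomially smaller than $S$.

For $v\le k$ we have $\langle w,x_v-\check x\rangle\ge\varrho$. By (11), there is therefore a fixed $\eta>0$ such that

$$S\ge k\,\bar\Phi\big((t-\sqrt\theta)\sqrt L\big)\ge N^{1+\beta+2\eta}.$$

Put $q=\bar\Phi(t\sqrt L-1)$, so that $n_0\sqrt q=N^{1+\beta+o(1)}$. For $v>j$ we have $\langle w,x_v-\check x\rangle\le0$. Any standard Gaussian centred within distance $1$ of such an $x_v$ thus gives $A$ mass at most $q$. Decompose

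$$\mu-\mu'=(Q_x-Q_{x'})-\sum_{j<v<n_0}\phi(\cdot-x_v)-\sum_{n_0\le v\le n}\big(\phi(\cdot-x_v)-\phi(\cdot-x'_v)\big).$$

We bound the $\mathbb L^1(A)$ norms of the three terms.

- With $H=H(x,x')$, the Cauchy–Schwarz inequality and (10) bound the first by
$$H^2+2H\sqrt{S+nq}\le4NL^2+4L\sqrt{NS}+2n_0\sqrt q .$$
- The second is at most $n_0q$.
- For the third, differentiate along the segment $[x_v,x'_v]$, whose length is at most $n_0/v\le1$. The Cauchy–Schwarz inequality bounds the $v$th summand by $(n_0/v)\sqrt q$. The sum is at most $n_0\sqrt q\,(1+\log n)$.

Altogether,

$$E\le N^{-\eta+o(1)}S.\tag{13}$$

Assume, for a contradiction, that $\operatorname{dist}(\check x,B(x'))>2$. Let $w'$ be the unit vector along $\check x-\check x\wedge x'$. It has the signs of $x$, and $\check x\wedge x'$ is the projection of $\check x$ onto $B(x')$. Therefore

$$\langle w,w'\rangle\ge0,\qquad\langle w',x_v-\check x\rangle\ge0\ \ (v\le j),\qquad\langle w',x'_v-\check x\rangle\le-2\ \ (v\le n).$$

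The first inequality gives $A+w'\subset A$. The other two, together with the identity

$$\phi(y+w'-z)=\phi(y-z)\,e^{\langle w',z-y\rangle-1/2},\tag{14}$$

give $(\mu'/\mu)(y+w')\le e^{-2}(\mu'/\mu)(y)$ for all $y$.

Let $A'=A\cap\{\mu'\le2\mu\}$. Then $\int_{A'}\mu\ge S-E$. On $A'+w'\subset A$ we have $\mu'\le\mu/2$, so $\int_{A'+w'}\mu\le2E$.

On the other hand, $\phi(\cdot-x_v)$ gives mass at most $1/n$ to $\{y:\langle w',y-x_v\rangle>\sqrt{2\log n}\}$. Applying (14) to each summand of $\mu$, we obtain

$$2E\ge\int_{A'+w'}\mu\ge e^{-\sqrt{2\log n}-1/2}(S-E-1)=N^{-o(1)}S .$$

This contradicts (13) and proves (12). All the estimates are uniform in $x$ and $x'$.

**Step 4. The radius of $\mathcal C$.** Suppose that $\mathcal C$ is nonempty. Let $\hat x$ and $R_0$ be the centre and radius of the smallest ball containing it. We show that $R_0^2\le(\theta+o(1))L$. By Step 2, we may assume $\|x-G_kx\|\le1$ on $\mathcal C$.

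Take $x^1,\dots,x^J\in\mathcal C$ and put $\bar x=x^1\wedge\dots\wedge x^J$. In each coordinate, the distance to an intersection of intervals containing $0$ is the largest of the distances to those intervals. So (12) gives $\operatorname{dist}(\check x^i,B(\bar x))\le2\sqrt J$, and

$$\|x^i-\bar x\|=\operatorname{dist}(x^i,B(\bar x))\le1+\varrho+2\sqrt J\qquad(1\le i\le J).$$

The centre $\hat x$ is a convex combination of points of $\mathcal C$ at distance $R_0$ from it. Draw $X^1,\dots,X^J$ independently from these points, with the weights of that combination. Then

$$\Big(1-\frac1J\Big)R_0^2=\mathbb E\min_z\frac1J\sum_i\|X^i-z\|^2\le(1+\varrho+2\sqrt J)^2 .$$

The choice $J=\lceil\sqrt L\rceil$ gives the claim.

**Step 5. The risk.** Put $\hat f=\epsilon\hat x$, with $\hat x=0$ if $\mathcal C$ is empty. This estimator does not depend on $\theta$, and $\|\hat x\|\le R$. Also $\|f-\Pi_Nf\|^2\le CM^2N^{-2(s+d)}=O(\epsilon^2)$. Steps 1 and 4, with $\theta\downarrow\kappa$, give

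$$\mathbb E\|\hat f-f\|^2\le(\kappa+o(1))\,\epsilon^2L$$

uniformly in $f$ and $\pi$. This settles the case $d=0$ for both classes.

For $d\ge1$ and $f\in\mathbf W$, define $\nu$ by $\nu^{2(s+d)}=M^2/(\kappa\epsilon^2L)$, and put

$$V=\frac s{s+d}\,\nu^{2d},\qquad V_\ell=\frac d{s+d}\,\nu^{-2s}|2\pi\ell|^{2(s+d)}.$$

The weighted arithmetic–geometric mean inequality gives $|2\pi\ell|^{2d}\le V+V_\ell$. Define $\hat h$ by

$$\mathcal F(\hat h)(\ell)=(2i\pi\ell)^d\,\frac V{V+V_\ell}\,\mathcal F(\hat f)(\ell).$$

By convexity of the squared modulus,

$$|\mathcal F(\hat h-f^{(d)})(\ell)|^2\le V|\mathcal F(\hat f-f)(\ell)|^2+V_\ell|\mathcal F(f)(\ell)|^2 .$$

Summing over $\ell$, we conclude that

$$\mathbb E\|\hat h-f^{(d)}\|^2\le(1+o(1))\,\nu^{2d}\kappa\epsilon^2L=(1+o(1))\,M^{2d/(s+d)}(\kappa\epsilon^2L)^{s/(s+d)}.\qquad∎$$
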